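# Maximal Objectives in the Adversarial Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max objective of Ozbay and Kamble scores a bandit policy by the largest total reward that it collects from any one arm. With i.i.d. rewards, this total can be brought within $o(T)$ of the best possible. We ask how much can be secured when the rewards are arbitrary. We show that sublinear regret is impossible, and that the optimal competitive ratio with $K$ arms is $(1+o(1))\ln K/\ln\ln K$. It is attained by an efficient policy that uses bandit feedback and knows neither the horizon nor the total of the best arm. A variant attains the same leading constant while keeping, up to constant factors and a logarithmic term, the i.i.d. regret guarantees of Ozbay and Kamble. We then allow $k$ pulls per period and count the $m\ge k$ largest totals. The optimal ratio becomes $(1+o(1))\Lambda/\ln\Lambda$, where $\Lambda=(k/m)\ln(K/k)$. For $k=m$, it equals $2K/(K+m)$ when $K=m+1$, and approaches this value as $m$ grows whenever $K\le 2m$. In particular, the optimal ratio for two arms is $4/3$.

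## 1. Introduction

Ozbay and Kamble (2020) introduced a bandit problem in which rewards from different arms cannot be pooled. The decision-maker keeps one running total per arm, and only the largest total counts at the end. Their motivation is supply grooming: an online platform spends limited onboarding resources to build up the ratings of a few new participants. For i.i.d. rewards, they show that an adaptive explore-then-commit policy, ADA-ETC, has nearly optimal regret.

Committing to an arm presumes that its past predicts its future. This can fail in the motivating applications.

1. **Service platforms.** A worker who starts well may become unavailable and later return. The ratings she has earned cannot be passed to her replacement.
2. **E-commerce.** The appeal of a product moves with seasons and competitors. Reviews gathered by an early favorite do nothing for the product that overtakes it.

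For the usual sum objective, the i.i.d. assumption can be dropped at little cost in worst-case regret (Auer et al., 2002). This paper determines what dropping it costs under maximal objectives.

**The max objective.** Against an arbitrary reward table fixed in advance, every policy has linear worst-case regret. We therefore study the competitive ratio, the factor by which the total of the best arm can exceed the score of the policy. Deterministic policies, including ADA-ETC, have ratio at least $K$. A policy that is credited only for what follows one irrevocable choice has ratio $\Omega(\log K)$. We show that the optimal ratio is smaller than both:

$$(1+o(1))\,\frac{\ln K}{\ln\ln K}.$$

The upper bound is a reduction to the sum objective. We run exponential weights on modified rewards, in which an arm is discounted until the policy has invested enough in it. A short counting argument shows that the best arm cannot remain discounted for long.

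We also show how to guard the commit phase of any explore-then-commit policy with occasional audits. This at most doubles its i.i.d. regret, up to an additive $O(K\log T)$, and makes its competitive ratio asymptotically optimal.

**The case of $m>1$.** Suppose that $k$ arms are pulled per period and that the $m\ge k$ largest totals count. The single parameter $\Lambda=(k/m)\ln(K/k)$ determines the optimal ratio, up to universal constants always and up to a factor $1+o(1)$ when it is large. In the batched model of Ozbay and Kamble, where $k=m$, it depends only on the fraction of arms to be groomed. When this fraction is at least one half, we find the exact ratio for large cohorts.

**Organization.** Section 1.1 reviews related work. Section 2 treats the max objective, Section 3 treats $m>1$, and Section 4 concludes. The theorems are proved in the appendices.

### 1.1. Related literature

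**Picking a winner.** The closest earlier work is that of Awerbuch et al. (1996). Their decision-maker observes all $K$ options. If some option delivers $D$ units, a randomized rule secures order $D/\log K$ units from a single option. To our knowledge, this full-feedback $O(\log K)$ ratio is the best that earlier work implies for the max objective. We improve its order, determine the leading constant, and need only bandit feedback. Our hard instances use nested random sets, a standard device in online lower bounds.

**Limited switching.** A policy with $s$ switches collects at least a $1/(s+1)$ share of its reward from one arm. With full feedback and small $s$, the optimal sum regret is of order $\min\{T,T\log K/s\}$ up to logarithmic factors (Altschuler and Talwar, 2018). This route therefore also stops at a ratio of order $\log K$. Our policy does not limit switching, but it borrows from Kalai and Vempala (2005) the idea of reusing one random draw in all periods.

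**Non-standard objectives.** Even-Dar et al. (2009) minimize a norm of the per-arm costs, and Patton (2025) maximizes concave functions of an online allocation. These objectives favor spreading the allocation, whereas ours favors concentrating it. Improving bandits also favor concentration. Their rewards are indexed by the number of pulls rather than by time, and their optimal ratio for long horizons is $\Theta(\sqrt K)$ (Blum and Ravichandran, 2025; Li, 2026).

**Best of both worlds.** Bubeck and Slivkins (2012) introduced policies for the sum objective that presume i.i.d. rewards, test this presumption, and switch when it fails. See also Zimmert and Seldin (2021), and Abbasi-Yadkori et al. (2018) for best-arm identification. Our guard follows the test-and-switch pattern, with a test designed for a multiplicative guarantee.

**Tools.** We use Hedge (Freund and Schapire, 1997) and its capped version (Warmuth and Kuzmin, 2008). Our rounding step is a simple form of contention resolution (Chekuri et al., 2014). The exact ratios use online gradient ascent (Zinkevich, 2003) in the manner of the approachability reduction of Abernethy et al. (2011).

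## 2. Model and the max objective

There are $K\ge2$ arms and $T$ periods. An instance is a table $g\in[0,1]^{K\times T}$, fixed before play. In period $t$, a possibly randomized policy $\pi$ pulls an arm $I_t$ and observes only $g_{I_t,t}$. Define

$$U_i=\sum_{t=1}^T g_{i,t}\mathbf 1\{I_t=i\},\qquad G_i=\sum_{t=1}^T g_{i,t},$$

$$\mathcal R_T(\pi,g)=\mathrm E\max_i U_i,\qquad \mathrm{OPT}(g)=\max_i G_i .$$

Since $U_i\le G_i$, with equality when arm $i$ is always pulled, $\mathrm{OPT}(g)$ is exactly the best score of a policy that knows the table.

A ratio $c$ is *achievable* if there are policies $\pi_T$ with $\mathcal R_T(\pi_T,g)\ge \mathrm{OPT}(g)/c-o(T)$, uniformly in $g$. We write $\mathrm{CR}(K)$ for the infimum of the achievable ratios.

### 2.1. Lower Bounds

We first note that randomization is needed.

**Proposition 1.** *For every deterministic policy there is a table with $\mathrm{OPT}(g)=T$ and $\mathcal R_T(\pi,g)\le\lceil T/K\rceil$.*

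The next result applies to all policies.

**Theorem 1.** *We have $\mathrm{CR}(K)\ge 2K/(K+1)$. For $K\ge3$,*

$$\mathrm{CR}(K)\ \ge\ \frac{\ln K}{1+\ln\lceil\ln K\rceil}.$$

*Both bounds hold even if the policy observes all rewards and knows $\mathrm{OPT}(g)$.*

The proofs are in Appendix A. For the second bound, divide time into equal phases. Live arms pay one, and after each phase a random fraction of about $1/\ln K$ of them stays alive. One arm survives all of the roughly $\ln K/\ln\ln K$ phases. With high probability, however, a policy that holds one arm per phase never picks an arm that survives into the next phase.

**Remark 1.** Suppose that a policy must name one arm at some time and is credited only with that arm's later rewards. If half of the arms survive each phase, the named arm pays for at most two phases on average. Such a policy has ratio at least $\frac12\log_2K$. The factor $\ln\ln K$ is thus the value of being able to abandon an attempt.

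### 2.2. Stake-Weighted Hedge (STAKE-HEDGE)

The policy keeps a weight $x_{i,t}$ for each arm and requests the arm whenever this weight is high relative to a fixed random threshold. It learns only from occasional probes, whose successes we call *hits*. It also keeps a *stake* $y_{i,t}$, which measures how much has been usefully invested in the arm.

> **Algorithm 1: STAKE-HEDGE**
>
> **Input:** $K$ and parameters $\varepsilon\in(0,1/5)$, $\sigma\in(0,1]$, $b\ge e$.
>
> **Define:** $M=1/\sigma^2$, $\delta=1/(bK)$ and $x_{i,1}=1/K$. Draw independent uniform thresholds $u_1,\dots,u_K\in[0,1]$. With $H_{i,s}\in\{0,1\}$ indicating a hit on arm $i$ in period $s$, let
> $$F_t(y)=\sum_{s<t}\sum_i H_{i,s}\min\{x_{i,s},y_i\}.$$
>
> **Procedure:** For $t=1,2,\dots$:
>
> 1. **Stakes.** Let $y_t$ maximize $F_t$ over $\{y\ge0:\sum_i y_i=M\}$, with ties broken by a fixed rule. Set the discounts $\phi_{i,t}=\min\{1,(y_{i,t}+\delta)/x_{i,t}\}$.
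> 2. **Plan.** The requested arms are $W_t=\{i:u_i\le\sigma x_{i,t}\}$. Let $J_t$ be a uniformly random subset of $W_t$ of size $\min\{1,|W_t|\}$.
> 3. **Pull.** With probability $1-\varepsilon$, pull $J_t$ (any arm if it is empty) and record no hit. Otherwise probe a uniformly random arm $i$, and record a hit on it with probability $g_{i,t}$.
> 4. **Update.** Set $x_{i,t+1}\propto x_{i,t}\exp(\varepsilon\phi_{i,t}H_{i,t})$, normalized to sum to one.

The function $F_t$ is separable, concave and piecewise linear, so Step 1 can be solved greedily.

**Remark 2.** The design can be understood as follows. Let $V$ be the final maximum of $F_t$. The thresholds convert $V$ into a score of about $V/M$, measured in hits. A hit on arm $i$ raises the maximum by at least $\min\{x_{i,t},y_{i,t}\}$, which is essentially the discounted reward of Hedge. Hence the discounted hits of the best arm total at most about $V$, and at most about $bV$ of them have $\phi\ge1/b$.

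At any other hit, the weight exceeds the stake by a factor $b$. The interval between them then covers a length $\ln b$ of a logarithmic scale whose total length is about $\ln K$. Each point of this scale can be covered only about $V/M$ times, because after that the optimal stake lies above it. So there are at most about $(V/M)\ln K/\ln b$ such hits. We take $b$ slightly below $\ln K$.

**Theorem 2 (STAKE-HEDGE performance).** *For every $T$ and every table $g$,*

$$\mathcal R_T(\text{STAKE-HEDGE},g)\ \ge\ \frac{\mathrm{OPT}(g)}{c}-\frac{3K\ln K}{\varepsilon^2},\qquad c=\frac{(1+\sigma)^2(\ln K+\ln b+b/\sigma^2)}{(1-5\varepsilon)\ln b}.$$

*For large $K$, the choice $\varepsilon=\sigma=1/\ln\ln K$ and $b=\sigma^3\ln K$ gives $c=(1+o(1))\ln K/\ln\ln K$. Consequently,*

$$\mathrm{CR}(K)=(1+o(1))\frac{\ln K}{\ln\ln K}.$$

The proof is in Appendix B.1. The additive term does not depend on $T$, and its dependence on $K$ is optimal up to logarithmic factors. Indeed, if one random arm always pays one and the others pay zero, every policy scores at most $T^2/K$ on average. Taking $T$ near $K/(2c)$ forces an additive term of order $K/c^2$.

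### 2.3. Guarded Explore-then-Commit

Now suppose that the rewards may instead be independent, with arm $i$ having a fixed distribution $\nu_i$ of mean $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\mathrm{Reg}_T(\pi,\nu)=\mu^*T-\mathrm E\max_iU_i$.

We say that $\pi^0$ *commits by time $\omega_0$* if, on every table, it selects an arm $I$ at a stopping time $\omega\le\min\{\omega_0,T\}$ and pulls only $I$ afterwards. ADA-ETC freezes the index of an arm after $\lceil(T/K)^{2/3}\rceil$ pulls. With ties broken in a fixed order, it therefore commits by time $K\lceil(T/K)^{2/3}\rceil$.

> **Algorithm 2: GUARD($\pi^0$)**
>
> **Define:** $a(z)=1/\max\{z,20K\}$. Give every arm $j$ a credit $z_j=20K$.
>
> - **Explore Phase:** Run $\pi^0$ until it selects $I$.
> - **Guard Phase:** In each period, do exactly one of the following.
>   - With probability $a(z_j)$ for each arm $j$, *audit* $j$: pull it and subtract $g_{j,t}/(2a(z_j))$ from $z_j$.
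>   - Otherwise make a *routine pull* of $I$ and add $20g_{I,t}$ to every credit.
>
>   End the phase as soon as some $z_j\le20K(1-\ln T)$.
> - **Fallback Phase:** Run a fresh copy of STAKE-HEDGE.

**Theorem 3 (GUARD performance).** *Let $T>K$, let $\pi^0$ commit by time $\omega_0$, and let $\pi=\mathrm{GUARD}(\pi^0)$. On every i.i.d. instance,*

$$\mathrm{Reg}_T(\pi,\nu)\le 2\,\mathrm{Reg}_T(\pi^0,\nu)+K+K\ln(1+T/K).$$

*On every table, with $c$ as in Theorem 2,*

$$\mathcal R_T(\pi,g)\ge\frac{\mathrm{OPT}(g)-\omega_0-60K\ln T}{c+40}-\frac{3K\ln K}{\varepsilon^2}.$$

The proof is in Appendix B.2. Ozbay and Kamble (2020, Theorem 4) show that ADA-ETC has regret $O(K^{1/3}T^{2/3}\sqrt{\log K})$ in the worst case, and $O(\log T)$ on each instance with a unique best arm. Its guarded version keeps both rates and has competitive ratio $(1+o(1))\mathrm{CR}(K)$.

## 3. The Case of $m>1$

Let $1\le k\le m<K$. In each period the policy pulls $k$ distinct arms and observes their rewards. As before, $U_i$ is the total collected from arm $i$. Let $\Gamma_m(v)$ be the sum of the $m$ largest entries of $v$, and set

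$$\mathcal R_T(\pi,g)=\mathrm E\,\Gamma_m(U),\qquad \mathrm{OPT}(g)=\Gamma_k(G),\qquad \Lambda=\frac km\ln\frac Kk .$$

We define $\mathrm{CR}(K,k,m)$ as in Section 2. The benchmark is the best fixed set of $k$ arms. For $k=m$, this is the batched model of Ozbay and Kamble, up to normalization, and the benchmark is again the best score with full knowledge. The case $k=1$ is their model without batching. Since rewards are nonnegative, a policy that specifies fewer than $k$ arms may add arbitrary ones.

### 3.1. Lower Bound

**Theorem 4.** *For all integers $r\ge0$ and $K\ge n_0\ge\dots\ge n_r=k$,*

$$\mathrm{CR}(K,k,m)\ \ge\ \frac{r+1}{m/k+\sum_{j=1}^r n_j/n_{j-1}} .$$

*In particular, $\mathrm{CR}(K,m,m)\ge 2K/(K+m)$, and $\mathrm{CR}(K,k,m)\ge\Lambda/(1+\ln\lceil\Lambda\rceil)$ when $\Lambda>1$.*

The proof is in Appendix A.2.

### 3.2. STAKE-HEDGE for General $m$

Let $\mathcal P=\{x\in[0,1]^K:\sum_ix_i=k\}$. We change Algorithm 1 as follows.

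- Use $M=m/\sigma^2$, $\delta=k/(bK)$ and $x_{i,1}=k/K$.
- Let $J_t$ have size $\min\{k,|W_t|\}$.
- In a probe, pull a uniformly random set of $k$ arms, and record a hit on each of its members $i$ with probability $g_{i,t}$.
- Set $x_{i,t+1}=\min\{1,\zeta_t\,x_{i,t}\exp(\varepsilon\phi_{i,t}H_{i,t})\}$, with $\zeta_t>0$ chosen so that $x_{t+1}\in\mathcal P$.

**Theorem 5 (STAKE-HEDGE performance for general $m$).** *For every $T$ and every table $g$,*

$$\mathcal R_T(\text{STAKE-HEDGE},g)\ \ge\ \frac{\mathrm{OPT}(g)}{c}-\frac{3mK\ln K}{k\varepsilon^2},\qquad c=\frac{(1+\sigma)^2(\Lambda+\ln b+b/\sigma^2)}{(1-5\varepsilon)\ln b}.$$

*Consequently, for all $K,k,m$,*

$$\frac14\cdot\frac{e+\Lambda}{\ln(e+\Lambda)}\ \le\ \mathrm{CR}(K,k,m)\ \le\ 10\cdot\frac{e+\Lambda}{\ln(e+\Lambda)},\tag{1}$$

*and as $\Lambda\to\infty$, uniformly in $K,k,m$,*

$$\frac{\Lambda}{\ln\Lambda+O(1)}\ \le\ \mathrm{CR}(K,k,m)\ \le\ \frac{\Lambda}{\ln\Lambda-3\ln\ln\Lambda-O(1)}.\tag{2}$$

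The proof is in Appendix B.1. In the batched model, (1) shows that grooming a fixed fraction of the arms costs a constant factor, however many arms there are. Without batching, a constant ratio is possible exactly when $m=\Omega(\log K)$.

### 3.3. Exact Ratios

When at least half of the arms count, the instance with a single elimination is essentially the hardest one.

**Theorem 6.** *(a) If $K=m+1$, then $\mathrm{CR}(K,m,m)=2K/(K+m)$. In particular, $\mathrm{CR}(2)=4/3$.*

*(b) If $K\le2m$ and $m>27$, then*

$$\frac{2K}{K+m}\ \le\ \mathrm{CR}(K,m,m)\ \le\ \frac{2K}{K+m}\cdot\frac1{1-3m^{-1/3}}.$$

The proof is in Appendix B.3. The optimal policy for two arms begins by tossing a fair coin. On heads it commits blindly to a random arm, and on tails it adapts.

## 4. Discussion and Conclusion

The i.i.d. assumption matters much more for maximal objectives than for the sum objective. Without it, a factor of $\ln K/\ln\ln K$ is lost. A platform need not decide in advance whether the assumption holds, since Theorem 3 gives one policy for both cases.

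**Limitations.** The convergence in (2) is slow, and Theorem 2 improves on the trivial ratio $K$ only once there are a few dozen arms. The guarantees also require that the table does not react to the pulls. If it may react, the construction of Proposition 1 applies to randomized policies as well.

**Future directions.** We leave two questions open.

1. **Large cohorts.** If $k=m\to\infty$ and $m/K\to q$, Theorem 4 gives the lower bound $\max_{r\ge1}(r+1)/(1+rq^{1/r})$. We have matched it when $K\le2m$, and to leading order as $q\to0$. We do not know whether it is exact for every $q$.
2. **The second-order term.** We do not know whether the term $\ln\ln\Lambda$ in (2) can be removed.

## Appendix A. Proofs of Lower Bounds

### A.1. Proof of Proposition 1

Let $g_{i,t}=1$ if arm $i$ has been pulled fewer than $\lceil T/K\rceil$ times before period $t$, and $g_{i,t}=0$ otherwise. The policy is deterministic, so this table can be computed in advance. Every $U_i$ is at most $\lceil T/K\rceil$. Some arm has fewer than $\lceil T/K\rceil$ pulls in the first $T-1$ periods, and this arm has $G_i=T$. ∎

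### A.2. Proof of Theorems 1 and 4

Let $T=(r+1)\lambda$, and divide time into phases $0,\dots,r$ of length $\lambda$. Fix a set $A_0$ of $n_0$ arms, and let $A_j$ be a uniformly random subset of $A_{j-1}$ of size $n_j$. In phase $j$, the arms in $A_j$ pay one and the others pay zero. Every such table has $\mathrm{OPT}=kT$.

Let $N_{i,j}$ be the number of pulls of arm $i$ in phase $j$. An arm yields at most $\lambda$ in its last paying phase, so

$$U_i\le\lambda+\sum_{j=1}^rN_{i,j-1}\mathbf 1\{i\in A_j\},\qquad \Gamma_m(U)\le m\lambda+\sum_{j=1}^r\sum_iN_{i,j-1}\mathbf 1\{i\in A_j\}.$$

Given $A_0,\dots,A_{j-1}$ and the randomness of the policy, the counts $N_{i,j-1}$ are determined, even under full feedback. They sum to $k\lambda$, and each arm lies in $A_j$ with conditional probability at most $n_j/n_{j-1}$. Thus

$$\mathrm E\,\Gamma_m(U)\le m\lambda+k\lambda\sum_{j=1}^rn_j/n_{j-1}.$$

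Some fixed table satisfies the same bound. Comparing with $\mathrm{OPT}=k(r+1)\lambda$ and letting $\lambda\to\infty$ proves the first claim of Theorem 4.

For $k=m$, the choice $r=1$, $n_0=K$ gives $2K/(K+m)$. For $\Lambda>1$, take $d=\lceil\Lambda\rceil$, $r=\lfloor\ln(K/k)/\ln d\rfloor$ and $n_j=kd^{\,r-j}$. The reciprocal of the bound is then at most

$$\frac{m}{k(r+1)}+\frac1d\le\frac{\ln d+1}{\Lambda}.$$

Theorem 1 is the case $k=m=1$. ∎

## Appendix B. Proofs of Upper Bounds

### B.1. Proof of Theorems 2 and 5

Theorem 2 is the case $k=m=1$ of Theorem 5, so we work in the general model. Define

$$p=\frac{\varepsilon k}K,\qquad Q=\Lambda+\ln b+\frac b{\sigma^2},\qquad V_t=F_t(y_t),\qquad V=V_{T+1},$$

$$N_i=\sum_tH_{i,t},\qquad Z=\Gamma_k(N),\qquad \widehat U_i=\sum_tH_{i,t}\mathbf 1\{i\in J_t\}.$$

Here $y_{T+1}$ is defined as in Step 1, and $J_t$ is defined in probe periods too. Since $\mathrm EH_{i,t}=pg_{i,t}$, we have $\mathrm EZ\ge p\,\mathrm{OPT}$. The weights and stakes are functions of the hits alone. The hits are independent of the thresholds and of the randomness used in Step 2.

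The proof uses three lemmas. They pass from $Z$ to $V$, from $V$ to $\widehat U$, and from $\widehat U$ to $U$.

**Lemma 1.** *For every realization of the hits,*

$$\sigma^2V\ \ge\ (1-2\varepsilon)\frac{\ln b}{Q}\,Z-\frac{2k\ln K}{\varepsilon}.$$

*Proof.* Let $S$ be a set of $k$ arms with $\sum_{i\in S}N_i=Z$, and let $w_{i,t}=\phi_{i,t}H_{i,t}\in[0,1]$.

**The reward of Hedge.** We have $V_1=0$ and

$$V_{t+1}\ge F_{t+1}(y_t)=V_t+\sum_iH_{i,t}\min\{x_{i,t},y_{i,t}\}.$$

In particular, $V_t\le V$ for all $t\le T$. Also $x_{i,t}\phi_{i,t}\le\min\{x_{i,t},y_{i,t}\}+\delta$ and $\sum_iN_i\le(K/k)Z$. Therefore

$$\sum_t\langle x_t,w_t\rangle\le V+Z/b.\tag{3}$$

**The discounted hits of $S$.** Let $D(v\|x)=\sum_i\big(v_i\ln(v_i/x_i)-v_i+x_i\big)$. The vector $x_{t+1}$ is the $D$-projection of $(x_{i,t}e^{\varepsilon w_{i,t}})_i$ onto $\mathcal P$. Use the Pythagorean inequality for this projection and the bound $e^{\varepsilon w}-1\le\varepsilon(1+\varepsilon)w$ on $[0,1]$. They give

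$$D(\mathbf 1_S\|x_{t+1})\le D(\mathbf 1_S\|x_t)-\varepsilon\langle\mathbf 1_S,w_t\rangle+\varepsilon(1+\varepsilon)\langle x_t,w_t\rangle .$$

Sum over $t$, and use $D(\mathbf 1_S\|x_1)=k\ln(K/k)$ and (3):

$$\sum_{i\in S}\sum_tH_{i,t}\phi_{i,t}\le(1+\varepsilon)\Big(V+\frac Zb\Big)+\frac{k\ln K}\varepsilon.\tag{4}$$

**The size of the discounts.** Fix $i$ and $t$, and let $n$ be the number of periods $s<t$ with $H_{i,s}=1$ and $x_{i,s}>y_{i,t}$. For small $\eta>0$, we have $F_t(y_t+\eta e_i)=V_t+\eta n$, where $e_i$ is the $i$th unit vector. Also $F_t(\theta y)\ge\theta F_t(y)$ for $\theta\in[0,1]$. Rescaling $y_t+\eta e_i$ to have sum $M$ and using the optimality of $y_t$, we get

$$V_t\ge\frac M{M+\eta}(V_t+\eta n).$$

Hence $n\le V_t/M\le V/M$.

Now fix a level $v>0$, and consider the periods with $H_{i,t}=1$ and $y_{i,t}\le v<x_{i,t}$. If $t$ is the last of them, every earlier one $s$ has $x_{i,s}>v\ge y_{i,t}$. So there are at most $V/M+1$ such periods. Moreover,

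$$\ln\frac1{\phi_{i,t}}\le\int_\delta^1\mathbf 1\{y_{i,t}\le v<x_{i,t}\}\frac{dv}v .$$

Summing over the hits on $S$, and using $M=m/\sigma^2$ and $k\le m$, gives

$$\sum_{i\in S}\sum_tH_{i,t}\ln\frac1{\phi_{i,t}}\le k\Big(\frac VM+1\Big)\ln\frac{bK}k\le\sigma^2V(\Lambda+\ln b)+k\ln(bK).\tag{5}$$

**Combining the bounds.** Every $\phi>0$ satisfies $1+\ln b\le b\phi+\ln(1/\phi)$. Sum this over the $Z$ hits on $S$ and apply (4) and (5). Since $\ln(bK)\le b(1+\ln K)\le b\ln K/\varepsilon$, we obtain

$$(\ln b-\varepsilon)Z\le(1+\varepsilon)Q\,\sigma^2V+\frac{2bk\ln K}\varepsilon .$$

Divide by $(1+\varepsilon)Q\ge b$. The lemma follows from $\ln b\ge1$ and $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. ∎

**Lemma 2.** *Conditionally on the hits, $\mathrm E\,\Gamma_m(\widehat U)\ge\sigma^2V/(1+\sigma)^2$.*

*Proof.* Condition on the hits. Let $y=y_{T+1}$ and $C=\{i:u_i\le\sigma y_i\}$. Averaging over the subsets of $C$ of size $\min\{m,|C|\}$ gives

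$$\Gamma_m(\widehat U)\ge\frac m{\max\{m,|C|\}}\sum_{i\in C}\widehat U_i\ge\sum_{i\in C}\frac{\widehat U_i}{1+|C\setminus\{i\}|/m}.$$

Given the thresholds, an arm $i\in W_t$ lies in $J_t$ with probability $k/\max\{k,|W_t|\}$, which is at least $1/(1+|W_t\setminus\{i\}|/k)$.

The event $i\in C\cap W_t$ depends only on $u_i$ and has probability $\sigma\min\{x_{i,t},y_i\}$. The variables $|C\setminus\{i\}|/m$ and $|W_t\setminus\{i\}|/k$ do not depend on $u_i$. Their means are at most $1/\sigma$ and $\sigma$, respectively. The function $(v,v')\mapsto1/((1+v)(1+v'))$ is jointly convex and decreasing on $[0,\infty)^2$. By Jensen's inequality,

$$\mathrm E\,\Gamma_m(\widehat U)\ge\sum_{i,t}\frac{H_{i,t}\,\sigma\min\{x_{i,t},y_i\}}{(1+1/\sigma)(1+\sigma)}=\frac{\sigma^2V}{(1+\sigma)^2}.\qquad∎$$

**Lemma 3.** *We have*

$$\mathrm E\,\Gamma_m(U)\ge\frac{1-3\varepsilon}p\,\mathrm E\,\Gamma_m(\widehat U)-\frac{m\ln K}{p\varepsilon}.$$

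*Proof.* Let $U_i'\le U_i$ be the sum of $g_{i,t}$ over the non-probe periods with $i\in J_t$. Put $\theta=p\varepsilon/(1-2\varepsilon)\le2\varepsilon$ and $Y_i=\ln(1+\varepsilon)\widehat U_i-\theta U_i'$.

The variable $e^{Y_i}$ is a product with one factor per period. Condition on the past and on $J_t$. If $i\notin J_t$, the factor for period $t$ is one. Otherwise its mean is

$$1+\varepsilon pg_{i,t}-(1-\varepsilon)(1-e^{-\theta g_{i,t}})\le1+g_{i,t}\big(\varepsilon p-(1-\varepsilon)^2\theta\big)\le1 .$$

Thus $\mathrm Ee^{Y_i}\le1$, and so $\mathrm E\max_iY_i\le\ln K$. Furthermore,

$$\ln(1+\varepsilon)\,\Gamma_m(\widehat U)\le\theta\,\Gamma_m(U)+m\max_iY_i.$$

Take expectations, and use $\ln(1+\varepsilon)/\theta\ge(1-3\varepsilon)/p$ and $\theta\ge p\varepsilon$. ∎

*Proof of Theorem 5.* The three lemmas and $\mathrm EZ\ge p\,\mathrm{OPT}$ give

$$\mathrm E\,\Gamma_m(U)\ge\frac{(1-3\varepsilon)(1-2\varepsilon)\ln b}{(1+\sigma)^2Q}\,\mathrm{OPT}-\frac{(2k+m)\ln K}{p\varepsilon}\ge\frac{\mathrm{OPT}}c-\frac{3mK\ln K}{k\varepsilon^2}.$$

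For the upper bound in (2), take $\varepsilon=\sigma=1/\ln\Lambda$ and $b=\sigma^3\Lambda$. Then $\ln b=\ln\Lambda-3\ln\ln\Lambda$ and $c=(1+O(\sigma))\Lambda/\ln b$. The lower bound in (2) follows from Theorem 4.

For the upper bound in (1), take $\varepsilon=1/100$, $\sigma=1$ and $b=e+\Lambda$. Then $Q\le(2+1/e)b$, so $c\le10b/\ln b$.

For the lower bound in (1), suppose first that $\Lambda\le5$. The left side is then at most one, and the all-ones table shows that $\mathrm{CR}\ge1$. If $\Lambda>5$, apply Theorem 4 with $1+\ln\lceil\Lambda\rceil\le2\ln(e+\Lambda)$ and $e+\Lambda\le2\Lambda$. ∎

### B.2. Proof of Theorem 3

In the Guard Phase, a routine pull has probability at least $19/20$. Note also that $\ln T>1$.

**Arbitrary rewards.** Let $*$ be a best arm, and write $\mathcal R=\mathcal R_T(\pi,g)$. Split $G_*$ into the parts $G^{\rm e},G^{\rm g},G^{\rm f}$ that fall in the three phases. Clearly $G^{\rm e}\le\omega_0$. Theorem 2, applied conditionally at the start of the Fallback Phase, gives

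$$\mathrm EG^{\rm f}\le c\,(\mathcal R+3K\ln K/\varepsilon^2).$$

In a guard period $t$, audits lower $z_*$ by $g_{*,t}/2$ in conditional expectation. Routine pulls raise it by at most $20U_I$ in total. An audit lowers a credit by at most $10K$ if the credit is at most $20K$, and leaves it positive otherwise. Hence the final credit is at least $20K(1-\ln T)-10K$. Taking expectations,

$$20K(1-\ln T)-10K\le20K+20\mathcal R-\tfrac12\mathrm EG^{\rm g}.$$

So $\mathrm EG^{\rm g}\le40\mathcal R+60K\ln T$. Adding the three bounds and solving for $\mathcal R$ proves the second claim.

**I.i.d. rewards.** Run $\pi$ and $\pi^0$ on the same random table, with the same choices up to time $\omega$. Let $B$ be the number of later periods in which $\pi$ does not make a routine pull.

Every arm other than $I$ collects at least as much under $\pi$ as under $\pi^0$. Arm $I$ loses at most its rewards in these $B$ periods, and whether a period is among them is decided independently of that period's rewards. Thus

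$$\mathrm{Reg}_T(\pi,\nu)\le\mathrm{Reg}_T(\pi^0,\nu)+\mathrm E[\mu_IB].$$

On the event $\mu_I<\mu^*/2$, we have $\mu_IB\le(\mu^*-\mu_I)(T-\omega)$. The expectation of the right side is at most the sum regret of $\pi^0$, which is at most $\mathrm{Reg}_T(\pi^0,\nu)$.

Now condition on a history up to $\omega$ with $\mu_I\ge\mu^*/2$, so that $\mu_j\le2\mu_I$ for all $j$. Let

$$\psi(z)=\int_z^{20K}a(v)\,dv.$$

Fix an arm $j$ and a guard period. Write $a=a(z_j)$, and let $\Delta$ be the change in $\psi(z_j)$.

An audit of $j$ lowers $z_j$ by at most $\frac12\max\{z_j,20K\}$, so $a(\cdot)\le2a$ along this move. Hence $\Delta\le g_{j,t}$. A routine pull raises $z_j$ by at most $20$, so $a(\cdot)\ge a/2$ along this move. Hence $\Delta\le-10a\,g_{I,t}$. Using $e^v\le1+2v$ and $e^{-v}\le1-v/2$ on $[0,1]$, we obtain, conditionally on the past,

$$\mathrm Ee^\Delta-1\le2a\mu_j-\tfrac{19}{20}\cdot5a\mu_I\le0,\qquad \mathrm E\Delta\le a\mu_j-\tfrac{19}{20}\cdot10a\mu_I\le-a\mu_I .$$

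By the first inequality, $e^{\psi(z_j)}$ is a nonnegative supermartingale that starts at one. The Guard Phase ends early only if it reaches $T$ for some $j$. By the maximal inequality, this has probability at most $K/T$. The Fallback Phase therefore contributes at most $K$ to $\mathrm E[\mu_IB]$.

Finally, $z_j\le20K+20T$, so $\psi(z_j)\ge-\ln(1+T/K)$ throughout. Sum the second inequality over the Guard Phase. This shows that $\mu_I$ times the expected number of audits of $j$ is at most $\ln(1+T/K)$. Summing over $j$ proves the first claim. ∎

### B.3. Proof of Theorem 6

The lower bounds are in Theorem 4. For the upper bounds, let $k=m$ and $q=m/K$. The following lemma reduces the problem to choosing a random set $X$ to pull and a random set $C$ to count.

**Lemma 4.** *Let $\rho\in(0,1]$, and let $\xi$ be a random seed. Suppose that $X(\xi,x)$ and $C(\xi,S)$ are sets of at most $m$ arms, defined for all $x\in\mathcal P$ and all sets $S$ of $m$ arms. Suppose also that there are numbers $\alpha_i(x),\beta_i(x)\in[0,1]$ such that, for all $i,x,S$,*

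$$\mathrm P\big(i\in X(\xi,x)\cap C(\xi,S)\big)\ge\alpha_i(x)+\beta_i(x)\mathbf 1\{i\in S\},\qquad \alpha_i(x)+\beta_i(x)x_i\ge\rho x_i .$$

*Then the ratio $1/\rho$ is achievable.*

*Proof.* Draw $\xi$ once, fix any $x_1\in\mathcal P$, and let $\gamma=T^{-1/3}$. In each period, with probability $\gamma$, probe one uniformly random arm $i$ and set $\hat g_{i,t}=Kg_{i,t}/\gamma$. Otherwise pull $X(\xi,x_t)$. All other estimates are zero.

Let $h_{i,t}=\hat g_{i,t}(\rho-\beta_i(x_t))$ and $\eta=T^{-2/3}$. Let $x_{t+1}$ be the Euclidean projection of $x_t+\eta h_t$ onto $\mathcal P$. For an optimal set $S$, telescoping $\|x_t-\mathbf 1_S\|^2$ and using $\mathrm E\|h_t\|^2\le K^2/\gamma$ gives

$$\mathrm E\sum_t\langle h_t,\mathbf 1_S-x_t\rangle\le\frac K{2\eta}+\frac{\eta TK^2}{2\gamma}\le K^2T^{2/3}.$$

The second hypothesis implies

$$\alpha_i+\beta_i\mathbf 1\{i\in S\}\ge\rho\mathbf 1\{i\in S\}-(\rho-\beta_i)(\mathbf 1\{i\in S\}-x_i).$$

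The vector $x_t$, the seed $\xi$ and the probe decision in period $t$ are mutually independent, and $\hat g_t$ is conditionally unbiased. Counting only the arms in $C(\xi,S)$, we get

$$\mathcal R_T\ge(1-\gamma)\,\mathrm E\sum_{t,i}g_{i,t}\big(\alpha_i(x_t)+\beta_i(x_t)\mathbf 1\{i\in S\}\big)\ge(1-\gamma)\big(\rho\,\mathrm{OPT}-K^2T^{2/3}\big).\qquad∎$$

*Proof of part (a).* Given $x\in\mathcal P$, define a probability vector $s$ by $s_i\propto(1-x_i)/x_i$. If some $x_i$ is zero, put all the mass on that arm. Otherwise the normalizing constant satisfies

$$\sum_j\frac{1-x_j}{x_j}\ge\frac{K^2}m-K=\frac1q.$$

In both cases, $x_is_i\le q(1-x_i)$ for all $i$.

The seed consists of a fair coin, a uniformly random set $A$ of $m$ arms, and a uniform variable. On heads, let $X=C=A$. On tails, let $C=S$, and let $X$ omit one arm, drawn from $s$ by means of the uniform variable. The first hypothesis of Lemma 4 holds with $\alpha_i=q/2$ and $\beta_i=(1-s_i)/2$. Moreover,

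$$\alpha_i+\beta_ix_i\ge\tfrac12\big(q+x_i-q(1-x_i)\big)=\tfrac{1+q}2\,x_i .$$

Lemma 4 applies with $\rho=(1+q)/2=(K+m)/(2K)$. ∎

*Proof of part (b).* Let $\kappa=m^{-1/3}<1/3$, and define

$$\bar x_i=q+\frac{x_i-q}{2q},\qquad \bar y_i=\frac{q+\mathbf 1\{i\in S\}}2 .$$

Both vectors lie in $\mathcal P$, since $1/2\le q\le1$. The seed consists of independent uniform variables $u_1,\dots,u_K$. Let

$$X=\{i:u_i\le(1-\kappa)\bar x_i\},\qquad C=\{i:u_i\le(1-\kappa)\bar y_i\},$$

except that a set with more than $m$ elements is replaced by the empty set.

Before this replacement, the number of elements other than $i$ in either set is independent of $u_i$. It has mean at most $(1-\kappa)m$ and variance at most $m$. By Chebyshev's inequality, it reaches $m$ with probability at most $1/(\kappa^2m)=\kappa$. Hence

$$\mathrm P(i\in X\cap C)\ge(1-3\kappa)\min\{\bar x_i,\bar y_i\}.$$

So we may take $\alpha_i=(1-3\kappa)\min\{\bar x_i,q/2\}$ and $\alpha_i+\beta_i=(1-3\kappa)\min\{\bar x_i,(1+q)/2\}$. To apply Lemma 4 with $\rho=(1-3\kappa)(1+q)/2$, it remains to check that

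$$x_i\min\Big\{\bar x_i,\frac{1+q}2\Big\}+(1-x_i)\min\Big\{\bar x_i,\frac q2\Big\}-\frac{1+q}2x_i\ge0 .$$

There are three cases.

- If $\bar x_i\ge(1+q)/2$, the left side equals $(1-x_i)q/2$.
- If $q/2\le\bar x_i\le(1+q)/2$, it equals $(x_i-q)^2/(2q)$.
- If $\bar x_i\le q/2$, it equals $\bar x_i-(1+q)x_i/2$. This expression is affine in $x_i$, with value $q-1/2$ at $x_i=0$ and $(1-q)^2/(2q)$ at $x_i=1$.

It is nonnegative in each case, which completes the proof. ∎
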